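# Quantized Adaptive Screening and Its Applications: Paying for the Dimension Only Once

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse model ought to be cheap to train on many machines. Its support is not known in advance, however, and standard methods search for it by exchanging a $d$-dimensional gradient or indicator in every iteration. We show that, up to logarithmic factors, the dimension has to be paid for only once. Let $n$ samples be divided among $M$ workers, and consider any convex Lipschitz loss of linear predictions with an $\ell_1$ penalty. We give a randomized protocol that finds an $\varepsilon$-optimal model with at most $n$ nonzero parameters using $\tilde O(Md+n^2)$ bits in total. The dependence on $1/\varepsilon$ is polylogarithmic. No smoothness, condition number or similarity between workers is assumed. The bound is optimal up to logarithmic factors whenever $d\ge n^2/M$.

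The protocol quantizes a rescaled gradient to three levels with random thresholds and adapts the rescaling to the quantized values. Each feature then produces only logarithmically many nonzero symbols in a run, however many iterations it has. The same method solves a linear program with $D$ constraints and $n$ variables to high accuracy with $\tilde O(D+n^2)$ bits per worker, even when every coefficient is split among the workers.

## 1 Introduction

Many learning problems have far more features than samples, and their samples are stored on several machines. In data-parallel training, each of $M$ workers computes a gradient on its own samples and a server combines the results. With $d$ features, exchanging these vectors can dominate the cost. Quantization shortens each coordinate to a few bits, but the message still has $d$ coordinates.

Sparsity of the model should help further, since a parameter that stays at zero needs no update. Xu et al. [1] pursued this idea with QCMD adagrad and QRDA adagrad. Their methods combine ternary threshold quantization, a diagonal matrix that adapts to the quantized gradients, and an indicator of the coordinates in use. For a model with $k$ nonzero parameters, a message costs $32+d+2k$ bits. The term $d$ pays for the indicator and is charged in every iteration.

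There is a real obstacle behind this term. Whether a feature should enter the model depends on the sum of the workers' gradients. Deciding whether any coordinate of a sum exceeds a threshold contains set disjointness, so one such test costs $\Omega(d)$ bits [2]. The answer can change whenever another feature enters. One therefore expects to pay the dimension times the number of iterations, or else to send the data. The table lists the available options when no statistical assumption is made.

| Method | Total bits, up to logarithms |
|---|---|
| Subgradient methods with a dense message or indicator | $Md\cdot\mathrm{poly}(1/\varepsilon)$ |
| Cutting planes with a full gradient per step | $Mnd+n^2$ |
| Sending all data to the server | $nd$ |
| Lee–Sidford path following [3], for linear programs | $Md\sqrt n$ for the dense vectors alone |
| Ghadiri et al. [4], for well-conditioned linear programs in $d$ variables | $Md^{3/2}+d^2$ |
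| **This paper** | $Md+n^2$ |

The tests in one optimization run are not independent problems, because a single optimal model explains why all of them have a positive answer. We use this to make the entire sequence about as cheap as one test. Our method, *quantized adaptive screening*, has the three ingredients of [1] in new roles. The thresholds are random, the diagonal matrix controls how often a feature is transmitted, and the quantized symbols themselves update the indicator.

The paper makes three contributions.

- We prove that $T$ adaptively chosen searches for a negative coordinate of a distributed vector cost $\tilde O(d+T)$ bits per worker in total, provided they have a common witness (Theorem 1).
- We train $\ell_1$-regularized linear models with arbitrary convex Lipschitz losses to high accuracy with $\tilde O(Md+n^2)$ bits (Theorem 2). This is optimal up to logarithms for $d\ge n^2/M$ (Theorem 3).
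- We apply the method to the Lasso, sparse classification, basis pursuit, and linear programs whose constraints are split among the workers (Section 5).

## 2 Related Work

Three lines of work are relevant.

**Gradient sparsification and quantization.** QSGD [5] and TernGrad [6] use unbiased random rounding, and Wangni et al. [7] sample coordinates according to their magnitude. Ivkin et al. [8] use CountSketch [9] to find large coordinates of the aggregated gradient. These works bound the cost and error of each iteration. Our encoding of one quantized vector is a standard combination of CountSketch and precision sampling [10]. The new part is the rule that bounds the number of symbols over a whole run.

**Communication in sparse learning.** Wang et al. [11] reach statistical accuracy in few rounds when the workers have identically distributed data and a restricted eigenvalue condition holds. Grishchenko et al. [12] obtain sparse messages once the support has been identified. Acharya et al. [13] reach the statistical rate with communication logarithmic in $d$ when the features are bounded in a fixed $\ell_q$ norm, $q<\infty$. They show that this fails for $\ell_\infty$-bounded features, which is our setting.

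Bellet et al. [14] place each feature on one machine. Similarly, the linear programming protocols of Vempala, Wang and Woodruff [15] and Ghadiri et al. [4] place each constraint on one machine. A violation can then be detected locally. In data-parallel training, every feature, and hence every dual constraint, is split among the workers.

**Screening and rescaling.** Safe screening [16] and working set methods [17] remove or add features after computing a full gradient. Clarkson's algorithm [18] raises the weights of violated constraints, again after a full scan. Chubanov's algorithm [19] rescales a variable after proving that it is small in every solution. Our update resembles his, but an individual rescaling needs no proof and is justified only in expectation. The interior point method of van den Brand et al. [20] is also close in spirit. It uses sketches to locate the slacks that have changed, in order to reduce centralized running time.

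We know of no earlier protocol for our problem with polylogarithmic communication per feature and polylogarithmic dependence on $1/\varepsilon$, without assumptions on conditioning.

## 3 Problem Definition and Our Approach

**Notations.** We write $[D]=\{1,\dots,D\}$, $\Delta_D$ for the probability simplex, $\mathbf 1$ for the all-ones vector, and $\|q\|_0$ for the number of nonzero entries of $q$. The $i$-th column of $C$ is $c_i$. A superscript $(m)$ marks data held by worker $m$, and the server is party $0$.

### 3.1 Problem Definition

Worker $m$ holds a matrix $A^{(m)}\in[-1,1]^{n_m\times d}$ with $n_m\ge1$. It also holds a convex loss $\ell_m:[-R,R]^{n_m}\to\mathbb R$ that is $G$-Lipschitz in the $\ell_1$ norm. The labels are part of the loss. Let $n=\sum_m n_m$, and let $A$ be the stacked matrix. For $0\le\lambda\le G$, the task is to minimize

$$F(x)=\sum_{m=1}^M\ell_m(A^{(m)}x)+\lambda\|x\|_1\qquad\text{over }\|x\|_1\le R. \tag{1}$$

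The minimum is $F^*$. Workers communicate with the server, and every bit on every link is counted in both directions. As in [4], the parties share a random string.

For accuracy $\varepsilon\le GR$ and failure probability $\delta\le1/2$, put

$$\Lambda=\log_2\frac{2ndGR}{\varepsilon\delta}.$$

A *word* is a fixed-point number of $O(\Lambda)$ bits, and $\tilde O$ hides powers of $\Lambda$. After rescaling and subtracting constants, we may take $G=R=1$ and $\ell_m(0)=0$.

We work with the more general problem

$$P^*=\min_{p\in\Delta_D}h(Cp),\qquad C=\sum_{m=0}^M C^{(m)}\in\mathbb R^{r\times D}. \tag{2}$$

Here $\sum_m|C^{(m)}_{ji}|\le1$ for every entry. The function $h$ is convex and $1$-Lipschitz in $\ell_1$ on $[-1,1]^r$, with $h(0)=0$.

To write (1) in this form, let $s_1,\dots,s_D$ be the $D=2d+1$ vectors $0,\pm e_1,\dots,\pm e_d$. Set $r=n+1$ and

$$c_i=(As_i,\ \|s_i\|_1),\qquad h(y,t)=\sum_m\ell_m(y^{(m)})+\lambda t.$$

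Then $P^*=F^*$, and $x=\sum_i p_is_i$ satisfies $F(x)\le h(Cp)$.

### 3.2 Quantized Adaptive Screening

**General framework.** The server keeps a small *active set* $S$ of columns that it has received in full. It proposes a dual point $(u,\theta)$ with $\langle c_i,u\rangle\ge\theta$ for all $i\in S$, and asks for another column that violates this inequality. In other words, it needs a negative coordinate of

$$v=C^\top u-\theta\mathbf 1 .$$

For problem (1), this is the familiar test of whether a coordinate of the synchronized gradient exceeds a threshold in absolute value.

No party knows $v$. Each holds a share $v^{(m)}$, with $v=\sum_m v^{(m)}$. We assume that $v$ and its shares have entries in $[-V,V]$, and that the entries of the shares are words.

Consider at most $T$ such requests, each of which may depend on everything that happened before it. Fix a margin $0<\eta\le V$. We call $p^*\in\Delta_D$ a **witness** if it is fixed before the first request and every request satisfies

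$$v_i\ge0\ \text{ for all }i\text{ currently in }S,\qquad \langle p^*,v\rangle\le-\eta. \tag{3}$$

The algorithm does not know $p^*$. In our application it is an optimal solution of (2).

**Threshold quantization.** For $z\in\mathbb R^D$, draw independent public thresholds $U_i$ uniformly from $(0,1]$ and set

$$Q(z)_i=\begin{cases}+1,&z_i\ge U_i,\\ -1,&z_i\le-U_i,\\ 0,&\text{otherwise.}\end{cases}$$

Coordinate $i$ is nonzero with probability $\min\{1,|z_i|\}$.

**Adaptive matrix.** All parties keep the same diagonal matrix $H=\mathrm{diag}(H_1,\dots,H_D)$, initially the identity. For a failure parameter $\delta_0\in(0,1)$, let

$$\bar H=\frac{2V}{\eta\delta_0},\qquad J=\Big\lceil\log_2\frac{2DV\bar H}{\eta}\Big\rceil .$$

An index outside $S$ is *open* if $H_i\le\bar H$, and *dropped* otherwise. Throughout, $\log(2MDTV/(\eta\delta_0))=O(\Lambda)$.

> **Algorithm 1: Screen$(v)$.** The matrix $H$ and the set $S$ persist between calls.
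>
> For stages $s=0,1,\dots,J$:
> 1. Put $\alpha=2^s/(DV)$. Let $z_i=\alpha v_i/H_i$ for open $i$, and $z_i=0$ otherwise.
> 2. Compute $q=Q(z)$ with fresh thresholds.
> 3. For every $i$ with $q_i=+1$, multiply $H_i$ by $3/2$.
> 4. If $I=\{i:q_i=-1\}$ is nonempty, add $I$ to $S$ and return $I$.
>
> If no stage returns, return $\emptyset$.

### 3.3 Quantization Error

Algorithm 1 is cheap because it drops an index after a few positive symbols. The danger is that the index may be needed by a later call. The following proposition controls this error over the whole sequence.

**Proposition 1.** *Over all calls, each index receives at most $K=\lfloor\log_{3/2}\bar H\rfloor+1$ nonzero symbols. If the calls have a witness, then with probability at least $1-\delta_0$ every call returns a nonempty set of negative coordinates of its input.*

The proof is in Appendix A.1.

**Remark.** The proof follows the potential $\sum_{i\notin S}p_i^*H_i$. A positive symbol increases one term by half, and a negative symbol removes a term. Condition (3) makes the removals outweigh the increases in expectation. Neither $K$ nor the failure probability depends on $T$.

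### 3.4 Threshold Quantization of a Sum

Step 2 quantizes the sum of the shares. Quantizing them separately would not work, because large shares may cancel. Let

$$\mu(z)=\sum_i\min\{1,|z_i|\}=\mathbb E\|Q(z)\|_0 .$$

**Proposition 2.** *Let $1\le L=O(\Lambda)$, and let $b\ge L$ be a public integer. One stage can be attempted with $O(b\Lambda^2)$ bits per worker and $O(1)$ rounds. If $\mu(z)\le b$, all parties obtain exactly $Q(z)$ with probability at least $1-3e^{-L}$.*

The proof is in Appendix A.2.

**Encode.** We take $L=\lceil\ln(6T(J+1)/\delta_0)\rceil$. The first stage of a call uses $b=4L$. Every later stage uses $b=4\|q'\|_0+4L$, where $q'$ is the output of the previous stage. The call returns $\emptyset$ if the encoding aborts or a stage produces more than $9L$ negative symbols.

### 3.5 Generating the Sparse Model

We now combine screening with a cutting-plane method on the dual of (2). Assume that the entries of the matrices $C^{(m)}$ are words and that $\eta\le1$. Let

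$$h^*(u)=\max_{y\in[-1,1]^r}\{\langle u,y\rangle-h(y)\}.$$

A *loss query* at $\tilde u$ returns $y\in[-1,1]^r$ and a number $\hat h$ such that

$$h(y)\le\hat h,\qquad\langle\tilde u,y\rangle-\hat h\ge h^*(\tilde u)-\eta. \tag{4}$$

For problem (1), this maximization separates over the workers.

Given a target value $\gamma$, the server stores two kinds of inequalities on $(u,\theta)$:

$$\text{column cuts: }\ \theta\le\langle c_i,u\rangle,\qquad\quad\text{loss cuts: }\ \theta\ge\gamma+\langle y_j,u\rangle-\hat h_j .$$

> **Algorithm 2: Run$(\gamma)$.** Reset $H$ to the identity and set $S=\{1\}$. Fetch $c_1$. Store its column cut and the loss cut of $(y,\hat h)=(0,0)$.
>
> Run the cutting-plane method of Lemma 1 below on the cube $[-2r,2r]^{r+1}$ with $\rho=\eta/(2r+2)$. Answer each query $(u,\theta)$ by the first applicable rule.
> 1. If it violates a face of the cube or a stored cut, answer with that inequality.
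> 2. Round $u$ toward zero to words $\tilde u$ with $\|u-\tilde u\|_1\le\eta$. Make a loss query at $\tilde u$. If $(u,\theta)$ violates the resulting loss cut, store that cut and answer with it.
> 3. Choose a word $\tilde\theta\in[\theta-2\eta,\theta-\eta]$ and call Screen$(C^\top\tilde u-\tilde\theta\mathbf 1)$ with $V=6r^2$. If it returns $\emptyset$, stop and report failure. Otherwise fetch all returned columns, store their cuts, and answer with one of them.
>
> At the end, solve the linear program
> $$\Gamma=\min_{p,\pi}\Big\|Cp-\sum_j\pi_jy_j\Big\|_1+\sum_j\pi_j\hat h_j, \tag{5}$$
> where $p$ is a distribution on $S$ and $\pi$ is a distribution on the stored loss cuts. If $\Gamma\le\gamma+\eta$, report success and return $p$. Otherwise report failure.

The complete method bisects $\gamma\in[-r,r]$ until the interval has length at most $\eta$. A success lowers the upper endpoint, and a failure raises the lower endpoint. The output is the last successful $p$, or $e_1$ if there was none.

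## 4 Convergence Analysis

We bound both the number of bits and the number of rounds. The outer loop uses a known result.

**Lemma 1 (Vaidya [21]).** *Let $0<\rho\le1\le W$. There is a deterministic algorithm that queries $O(N\log(2NW/\rho))$ points of $\mathbb R^N$, uses polynomially many arithmetic operations, and has the following property. If every query is answered by a closed halfspace that excludes it, then the intersection of $[-W,W]^N$ with all the answers contains no Euclidean ball of radius $\rho$.*

**Theorem 1 (amortized screening).** *With the encoding of Section 3.4, any $T$ calls of Algorithm 1 use*

$$O(D\Lambda^3+T\Lambda^4)$$

*bits per worker and $O(T\Lambda)$ rounds. Each call activates $O(\Lambda)$ indices. These bounds hold for all inputs and all random outcomes. If the calls have a witness, then with probability at least $1-2\delta_0$ every call returns a nonempty set of negative coordinates.*

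The proof is in Appendix A.3.

**Lemma 2.** *The complete method makes $O(\Lambda)$ runs, each with $T=O(r\Lambda)$ queries. Let $\delta_0$ be $\delta$ divided by twice the number of runs. Then the output satisfies $h(Cp)\le P^*+7\eta$ with probability at least $1-\delta$.*

The proof is in Appendix A.4.

**Theorem 2 (main result).** *For problem (1), there is a protocol that gives every worker a feasible model $x$ with $\|x\|_0\le n$ and*

$$\Pr\big[F(x)\le F^*+\varepsilon\big]\ge1-\delta .$$

*It uses $O(n\Lambda^3)$ rounds, and its total communication is*

$$O\big((Md+n^2)\Lambda^4+Mn\Lambda^6\big)=\tilde O(Md+n^2)\ \text{ bits}.$$

*Apart from the local maximizations in (4), it performs $\mathrm{poly}(n,d,\Lambda)$ arithmetic operations.*

The proof is in Appendix A.5.

**Theorem 3 (lower bound).** *Let $2\le M\le d$, and let $\ell(t)$ be $(1-t)^2$, $\max\{0,1-t\}$ or $\ln(1+e^{-t})$. Worker $m$ holds one sample $a_m\in\{0,1\}^d$. Suppose a protocol minimizes $\frac1M\sum_m\ell(\langle a_m,x\rangle)$ over the unit $\ell_1$ ball to accuracy $1/(32M^2)$, with probability at least $9/10$. Then it uses $\Omega(Md/\log d)$ bits in the worst case, and $\Omega(Md)$ bits when $M=\Omega(\log d)$.*

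The proof, a reduction from set disjointness, is in Appendix A.6.

**Remark.** Adding samples with zero loss extends Theorem 3 to every $n\ge M$. For $d\ge n^2/M$ and sufficiently small inverse-polynomial accuracy, the communication complexity of (1) is therefore $\tilde\Theta(Md)$. Up to logarithms, training costs as much as one exchange of gradients.

We do not prove that the term $n^2$ is necessary. With two workers and $A^{(1)}=A^{(2)}=I$, problem (1) contains two-party convex optimization in dimension $n/2$. Our term matches the upper bound of Tsitsiklis and Luo [22] for that problem, up to logarithms.

## 5 Applications

The results of this section are theoretical. We report no experiments and have not optimized the logarithmic factors.

### 5.1 Sparse Linear Models

**Regression and classification.** Theorem 2 covers the Lasso, $\ell_1$-regularized logistic regression, the $\ell_1$ support vector machine and sparse quantile regression. In each case, (4) splits into one-dimensional problems. For nonnegative losses and $\lambda>0$, every unconstrained minimizer lies in the ball of radius $R=F(0)/\lambda$. Both $R$ and $G$ enter only through $\Lambda$.

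**Basis pursuit.** Suppose $Ax=w$ has a solution of $\ell_1$ norm at most $R$. Take $\lambda=1$ and $\ell_m(y)=G\|y-w^{(m)}\|_1$. The output has $\ell_1$ norm at most $\varepsilon$ above the minimum, and $\|Ax-w\|_1\le(R+\varepsilon)/G$. The cost is polylogarithmic in $G$.

**Support recovery.** Suppose $F(x)-F^*\ge\sigma\|x-x^*\|_\infty^2$, and the nonzero entries of $x^*$ have magnitude at least $\beta$. Taking $\varepsilon=\sigma\beta^2/9$ and thresholding the output at $\beta/2$ recovers the support of $x^*$. The cost is polylogarithmic in $1/\sigma$ and $1/\beta$.

### 5.2 Linear Programs with Split Constraints

**Corollary 1.** *Let $\phi(u)=\min_{i\in[D]}(\langle a_i,u\rangle+b_i)$ on $[-1,1]^n$. Suppose every coefficient is a sum of workers' shares whose absolute values add up to at most $1$. With probability at least $1-\delta$, the server can find an $\varepsilon$-maximizer of $\phi$ using*

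$$(D+n^2)\cdot\mathrm{polylog}\frac{MDn}{\varepsilon\delta}$$

*bits per worker.*

The proof is in Appendix A.7.

This solves linear feasibility to additive error $\varepsilon$, and bisection handles a linear objective. For example, take $D$ linearly separable examples whose $n$ bounded features are held by different parties. They can be separated with $\tilde O(D+n^2)$ bits per party, with polylogarithmic dependence on the inverse margin. The input has $Dn$ entries, so for $D\gg n$ almost none of it is transmitted.

## 6 Conclusion

Searching for the support of a sparse linear model does not require $d$ bits in every iteration. Random ternary thresholds and a diagonal matrix built from the quantized symbols reduce the whole search to polylogarithmically many bits per feature. This gives high-accuracy training with $\tilde O(Md+n^2)$ bits, which is optimal up to logarithms in high dimension. Our analysis uses randomization and linear predictions. It does not cover deterministic thresholds or neural networks.

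## Appendix A

We use two Chernoff bounds. If $X$ is a sum of independent $[0,1]$-valued variables, then

$$\Pr[X\ge2\mathbb EX+L]\le e^{-L},\qquad\Pr[X\le\tfrac12\mathbb EX-L]\le e^{-L}. \tag{6}$$

They follow from Markov's inequality and the estimates $\mathbb Ee^{X}\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$.

### A.1 Proof of Proposition 1

Only open indices receive nonzero symbols. An index stops being open after one negative symbol or $K$ positive ones. This proves the first claim. A negative symbol always identifies a negative coordinate of $v$.

We next show that $z_i\ge-2$ at every stage. At the first stage of a call, $|z_i|\le1/D$. If a stage does not return, every negative coordinate satisfies $|z_i|<U_i\le1$. Its magnitude at most doubles at the next stage.

Now let $p^*$ be a witness and define

$$\Psi=\sum_{i\notin S}p_i^*H_i .$$

The sum includes dropped indices, and initially $\Psi\le1$. Condition on everything before the thresholds of a stage are drawn. If $z_i>0$, the expected change of term $i$ is

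$$\tfrac12p_i^*H_i\min\{1,z_i\}\le\tfrac12p_i^*H_iz_i .$$

If $-2\le z_i<0$, it is

$$-p_i^*H_i\min\{1,|z_i|\}\le\tfrac12p_i^*H_iz_i .$$

Since $H_iz_i=\alpha v_i$ on open indices,

$$\mathbb E[\Psi_{\rm new}-\Psi\mid\text{past}]\le\frac\alpha2\sum_{i\text{ open}}p_i^*v_i. \tag{7}$$

Suppose $\Psi\le1/\delta_0$. The dropped indices then have total $p^*$-mass at most $\Psi/\bar H\le\eta/(2V)$. Active indices have $v_i\ge0$. Hence (3) gives

$$\sum_{i\text{ open}}p_i^*v_i\le\langle p^*,v\rangle+V\cdot\frac{\eta}{2V}\le-\frac\eta2. \tag{8}$$

Number the stages of all calls consecutively, and stop when $\Psi$ first exceeds $1/\delta_0$. By (7) and (8), the stopped process is a nonnegative supermartingale with a bounded number of steps. Its final expectation is at most $1$. By Markov's inequality, $\Psi$ ever exceeds $1/\delta_0$ with probability at most $\delta_0$.

Suppose it never does, and consider a call that reaches stage $J$. By (8), some open index has $v_i\le-\eta/2$. At this stage $\alpha\ge2\bar H/\eta$, so $z_i\le-1$ and $q_i=-1$. Thus every call returns a nonempty set. ∎

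### A.2 Proof of Proposition 2

Put $w_i=z_i/U_i$. Then $Q(z)_i\ne0$ exactly when $|w_i|\ge1$. Each party can compute its share of $w$.

**Protocol.** Abort if $\min_iU_i<e^{-L}/D$. Otherwise let $B=1280b$, and let $\kappa$ be the smallest odd integer that is at least $8(L+\ln D)$.

In each of $\kappa$ independent repetitions, the public randomness assigns every index a uniform bucket in $[B]$ and a uniform sign, all independently. Each worker sends the signed sum of its shares in every bucket, rounded with error at most $1/(8M)$. The server adds these numbers and its own share. It estimates $w_i$ by the sign of $i$ times the sum in its bucket, and takes the median $\hat w_i$ over the repetitions.

The *candidates* are the open indices with $|\hat w_i|\ge3/4$. Abort if there are more than $20b$. Otherwise the server requests the exact shares of $v_i$ for the candidates, computes their symbols, and broadcasts the nonzero ones. All other symbols are set to zero.

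**Cost.** Every share of $w_i$ has magnitude at most $2^Je^L$, so every counter is a word. Each worker exchanges $O(\kappa B)=O(b\Lambda)$ words.

**Correctness.** The first abort has probability at most $e^{-L}$. Let $Y=\sum_i\min\{1,w_i^2\}$. For $|z_i|\le1$, integration gives

$$\mathbb E\min\{1,z_i^2/U_i^2\}=2|z_i|-z_i^2 .$$

Thus $\mathbb EY\le2\mu(z)\le2b$. By (6), $Y\le5b$ except with probability $e^{-L}$.

Fix thresholds with $Y\le5b$, an index $i$, and one repetition. Let $Y_1$ be the number of coordinates with $|w_j|\ge1$. One of them, other than $i$, shares the bucket of $i$ with probability at most $Y_1/B$. The remaining coordinates contribute an error with mean zero and variance at most $(Y-Y_1)/B$. By Chebyshev's inequality, the unrounded error exceeds $1/8$ with probability at most

$$\frac{Y_1+64(Y-Y_1)}B\le\frac{64Y}{B}\le\frac14 .$$

By Hoeffding's inequality and a union bound, $|\hat w_i-w_i|\le1/4$ for all $i$, including rounding, except with probability $De^{-\kappa/8}\le e^{-L}$. In that case every index with $|w_i|\ge1$ is a candidate. Every candidate has $|w_i|\ge1/2$, so there are at most $4Y\le20b$ of them. The output is exactly $Q(z)$. ∎

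### A.3 Proof of Theorem 1

Even if the encoding errs, only open indices receive nonzero symbols. The sum of the budgets $b$ over all stages is therefore at most

$$4DK+4LT(J+1)=O(D\Lambda+T\Lambda^2).$$

Proposition 2 gives the bounds on bits and rounds. A call activates at most $9L$ indices by construction.

For correctness, couple the protocol with the exact Algorithm 1 by using the same thresholds. At a given stage, let $X^-$ be the number of negative symbols of $Q(z)$, and let $\mu^-$ be its conditional mean. By (6), except with conditional probability $3e^{-L}$,

$$\mu(z)\le2\|Q(z)\|_0+2L,\qquad\mu^-\le2X^-+2L,\qquad X^-\le2\mu^-+L. \tag{9}$$

Suppose that (9) held and the encoding was correct at all earlier stages. At the first stage of a call, $\mu^-\le\mu(z)\le1$. Between stages of one call, each $|z_i|$ at most doubles and no sign is reversed. Hence both means at most double. The previous stage had no negative symbol, so (9) gives

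$$\mu(z)\le4\|q'\|_0+4L=b,\qquad\mu^-\le4L .$$

Proposition 2 therefore applies at the current stage. If (9) also holds there, then $X^-\le9L$ and the stage does not abort.

Each stage is thus the first to go wrong with probability at most $6e^{-L}$. The protocol agrees with the exact algorithm throughout, except with probability $6T(J+1)e^{-L}\le\delta_0$. Proposition 1 contributes another $\delta_0$. ∎

### A.4 Proof of Lemma 2

The counts follow from Lemma 1 and bisection.

**A reported success is always correct.** Let $(p,\pi)$ solve (5), and put $\bar y=\sum_j\pi_jy_j$. Lipschitz continuity, convexity and (4) give

$$h(Cp)\le\|Cp-\bar y\|_1+h(\bar y)\le\Gamma\le\gamma+\eta .$$

**The calls have a witness if $\gamma\ge P^*+5\eta$.** Let $v$ be an input in rule 3. Its entries and those of its shares have magnitude at most $2r^2+2r+2\le V$. The rounding gives

$$v_i\ge\langle c_i,u\rangle-\theta\qquad\text{for every }i.$$

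By rule 1, $v_i\ge0$ on $S$. Also, every $i$ with $v_i<0$ gives a column cut that excludes the query.

Fix a minimizer $p^*$ of (2). Then

$$\begin{aligned}
\langle p^*,v\rangle&=\langle Cp^*,\tilde u\rangle-\tilde\theta\\
&\le P^*+h^*(\tilde u)-\theta+2\eta\\
&\le P^*+\langle y,u\rangle-\hat h-\theta+4\eta\\
&\le P^*-\gamma+4\eta\ \le\ -\eta .
\end{aligned}$$

The second inequality uses (4) and $\|u-\tilde u\|_1\le\eta$. The third holds because the query satisfied the loss cut in rule 2. Thus $p^*$ is a witness. By Theorem 1, every query is answered with probability at least $1-2\delta_0$.

**A run in which every query is answered succeeds.** By the minimax theorem,

$$\Gamma=\max_{\|u\|_\infty\le1}\Big\{\min_{i\in S}\langle c_i,u\rangle+\min_j\big(\hat h_j-\langle y_j,u\rangle\big)\Big\}.$$

Suppose $\Gamma>\gamma+\eta$. Let $u_0$ be a maximizer, and put $\theta_0=\min_{i\in S}\langle c_i,u_0\rangle-\eta/2$. The point $(u_0,\theta_0)$ satisfies every stored cut with slack at least $\eta/2$. The coefficients of $(u,\theta)$ in each cut lie in $[-1,1]$. Hence the ball of radius $\rho=\eta/(2r+2)$ around this point satisfies all stored cuts. The ball also lies in the cube. This contradicts Lemma 1.

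**Bisection.** Each run uses fresh randomness. With probability at least $1-\delta$, every run with $\gamma\ge P^*+5\eta$ succeeds. Since $|h|\le r$, the endpoints and the current output then always satisfy

$$\gamma_{\rm low}<P^*+5\eta,\qquad h(Cp)\le\gamma_{\rm high}+\eta .$$

At termination $\gamma_{\rm high}-\gamma_{\rm low}\le\eta$, so $h(Cp)\le P^*+7\eta$. ∎

### A.5 Proof of Theorem 2

Work in the normalized problem with $\eta=\varepsilon/10$. Each worker first rounds its data toward zero to words, with error at most $\eta/r$ per entry. This changes $F$ by at most $\eta$ on the unit ball. Apply Lemma 2 to the rounded data and form $x=\sum_ip_is_i$.

The server knows the rounded columns of $A$ on the support of $x$. It minimizes $\|x'\|_1$ subject to $Ax'=Ax$ and $\mathrm{supp}(x')\subseteq\mathrm{supp}(x)$. A basic optimal solution has at most $n$ nonzero entries and no larger objective value.

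The server rounds this solution toward zero with $\ell_1$ error at most $\eta/r$ and sends it to the workers. Since $F$ is $r$-Lipschitz, this costs at most $\eta$. The total error is at most $7\eta+2\eta+\eta=\varepsilon$.

It remains to count the communication in one run, where $D=2d+1$ and $T=O(n\Lambda)$.

- **Loss queries.** Worker $m$ receives only its $n_m$ coordinates of $\tilde u$. It solves its part of (4) with tolerance $\eta/M$. The local objective is $(2r+1)$-Lipschitz, so $n_m+1$ words suffice for the answer. The server handles the last coordinate. The total is $O(Tn\Lambda)=O(n^2\Lambda^2)$ bits.
- **Screening.** The same coordinates of $\tilde u$ determine the worker's share of $v$. Theorem 1 gives $O(Md\Lambda^3+Mn\Lambda^5)$ bits.
- **Fetching columns.** There are $O(T\Lambda)$ columns, each of $n$ words. The total is $O(n^2\Lambda^3)$ bits.

There are $O(\Lambda)$ runs, each with $O(n\Lambda^2)$ rounds. Sending the final model costs $O(Mn\Lambda)$ bits. These counts give the stated bounds, using $M\le n$. The cutting-plane method, the sketches and the linear programs take polynomially many operations. ∎

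### A.6 Proof of Theorem 3

Set disjointness asks whether some coordinate equals $1$ in every $a_m$. Its bounded-error complexity is $\Omega(d)$ for two parties [2]. With a server and $M=\Omega(\log d)$ parties, it is $\Omega(Md)$ [23]. Shared randomness saves at most $O(M\log(Md))$ bits by Newman's argument [24].

Let $Z$ be the set of common coordinates, and put $\bar a=\frac1M\sum_ma_m$. Each of the three losses satisfies

$$\ell(t)-\ell(1)\ge(1-t)^2/8\qquad\text{on }[-1,1].$$

If $Z\ne\emptyset$, the optimal value is at most $\ell(1)$. By Jensen's inequality, a successful output then has $\langle\bar a,x\rangle\ge1-1/(2M)$.

Let $\omega=\sum_{j\in Z}|x_j|$. Outside $Z$ we have $0\le\bar a_j\le1-1/M$. Therefore

$$\langle\bar a,x\rangle\le\omega+(1-1/M)(1-\omega),$$

which gives $\omega\ge1/2$.

The server samples a constant number of indices with probabilities proportional to $|x_j|$ and checks each with all workers. It declares an intersection only if it finds one. This solves disjointness with small one-sided error and $O(M\log d)$ additional bits.

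For $M=\Omega(\log d)$, we obtain $\Omega(Md)$. For smaller $M$, give all but two workers the all-ones vector. The two-party bound gives $\Omega(d)$, which is $\Omega(Md/\log d)$ in this range. ∎

### A.7 Proof of Corollary 1

After rounding the shares toward zero and adjusting $\varepsilon$ by a constant factor, we may assume that they are words. Put $c_i=(a_i,b_i)$, $\sigma=\varepsilon/n$, and

$$h(y,t)=t+\max_{u\in[-1,1]^n}\Big\{\langle u,y\rangle-\frac\sigma2\|u\|_2^2\Big\}.$$

This is an instance of (2) in which the server knows $h$. Lemma 2 finds $p$ with $h(Cp)\le P^*+\varepsilon'$, where $\varepsilon'=\varepsilon^3/(8n^2)$. Sending a query or fetching a column costs $O(n)$ words per worker. Together with Theorem 1, this gives the stated communication.

Define

$$\mathcal L(p,u)=\sum_ip_i(\langle a_i,u\rangle+b_i)-\frac\sigma2\|u\|_2^2 .$$

The server knows $Cp$, so it can compute the maximizer $\hat u$ of $\mathcal L(p,\cdot)$ on the cube. Let $u^*$ maximize $\phi(u)-\frac\sigma2\|u\|_2^2$. By the minimax theorem this maximum is $P^*$, and hence $\mathcal L(p,u^*)\ge P^*$. Strong concavity gives

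$$P^*+\varepsilon'\ge\mathcal L(p,\hat u)\ge P^*+\frac\sigma2\|\hat u-u^*\|_2^2 .$$

Thus $\|\hat u-u^*\|_1\le\sqrt{2n\varepsilon'/\sigma}=\varepsilon/2$. Also $\phi(u^*)\ge\max\phi-\sigma n/2=\max\phi-\varepsilon/2$. Since $\phi$ is $1$-Lipschitz in $\ell_1$, the point $\hat u$ is an $\varepsilon$-maximizer. ∎
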